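\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\snr}{SNR}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title{Equal SNR Can Make Diffusion Sampling Exponentially Faster for Graph Signals with Independent Sources}
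\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Diffusion models that keep all graph frequencies at one signal-to-noise ratio (SNR) have been observed to need few reverse steps. We prove that this advantage can be exponential and that no choice of solver removes it. We study stationary signals on $n$ nodes that are invertible linear mixtures of independent sources. The sampler knows the power spectrum and otherwise sees the source laws only through a denoiser whose mean squared error is a small inverse polynomial. With equal SNRs that span a polynomial range, $O(\log^7n)$ denoiser calls suffice for every such signal. Conversely, on any graph, suppose that a forward process with nonincreasing SNRs separates, at a single time, the values of $1+\snr$ at $m$ frequencies from those at $m$ others by a large enough multiple of $\log^2n$. Then, for some mixing matrix, every sampler needs $\widetilde\Omega(\sqrt m)$ calls in the worst case over source laws and accurate denoisers. This gives $\widetilde\Omega(\sqrt n)$ for isotropic noise and for heat diffusion on grids with an inverse-Laplacian power spectrum, when every frequency must be generated down to its own scale. The same bound holds on every bounded-degree expander for sources placed on the nodes and smoothed by a sufficiently wide heat kernel.
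\end{abstract}}
\maketitle

\section{Introduction}

The cost of a diffusion model at generation time is the number of calls to its denoiser. One can try to lower it by changing the solver or by changing the forward process. For graph signals, graph-aware diffusion (GAD) takes the second route and replaces isotropic noise by a noisy heat flow~\cite{gad}. K~B et al.~\cite{mass} observed that this flow drives the SNRs of the graph frequencies apart. Their remedy, Mode-Adaptive SNR Scheduling (MASS), holds all frequencies at one SNR, and they report good samples after few steps. Falck et al.~\cite{falck} proposed the same principle for images.

The existing theory does not show that equal SNRs save denoiser calls. The analysis in~\cite{mass} compares the stiffness of two reverse SDEs. Stiffness depends on how time is parametrized and constrains only some solvers. Its lower bound is also proved for the linear denoiser, which is exact for Gaussian data, and stationary Gaussian data with a known spectrum can be drawn without any denoiser. A better solver might therefore make the choice of forward process irrelevant.

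We show that it cannot. Our signals are stationary linear mixtures of independent sources with arbitrary laws. This class contains graph filters driven by independent noise, the basic example of a stationary graph signal~\cite{marques}, and the independent-component model of natural images~\cite{bell}. Equal SNRs leave the sources independent given the corrupted signal. Unequal SNRs couple them. We prove that the coupling can turn the sources into a good lattice code, whose structure is visible to a sampler only in a very short interval of diffusion times.

Our contributions are as follows. In this summary, the denoiser error and the range of SNRs are polynomial in $1/n$ and $n$, respectively. The lower bounds are worst-case over source laws and over denoisers that are accurate in mean square.

\begin{itemize}
\item[\textbf{C1}] \textbf{Equal SNR is fast} (Section~\ref{sec:upper}). Given the exact power spectrum, MASS samples every signal in the class with $O(\log^7n)$ calls. The sampler does not need the mixing matrix.

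\item[\textbf{C2}] \textbf{Spectral imbalance is slow for every sampler} (Sections~\ref{sec:lower} and~\ref{sec:parallel}). On any graph, an imbalance of order $\log^2n$ between two sets of $m$ frequencies forces $\widetilde\Omega(\sqrt m)$ calls for some mixing matrix, even if the sampler knows that matrix. It forces $\widetilde\Omega(m^{1/3})$ rounds even with a tuned time grid and polynomially many parallel calls. On grids with the spectrum of the GAD prior, this separates MASS from isotropic noise and from shared-rate GAD by $O(\log^7 n)$ against $\widetilde\Omega(\sqrt n)$ calls.

\item[\textbf{C3}] \textbf{The graph alone can create the gap} (Section~\ref{sec:expander}). On every bounded-degree expander, the $\widetilde\Omega(\sqrt n)$ bound holds when the mixing matrix is the heat kernel at a large enough time of order $\log n$. Here, as on grids, we require each frequency to reach an SNR of at least one.
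\end{itemize}

\section{Context and Background}

\subsection{Related Work}

Frequency-dependent corruption has been used through blurring~\cite{rissanen,hoogeboom} and through wavelet cascades~\cite{guth}. Its theory mostly treats a specified sampler. Examples are optimal anisotropic schedules for Gaussian data~\cite{sun} and discretization bounds for matrix-valued schedules~\cite{pang}. Such results cannot exclude a faster sampler for the competing process.

Bounds for all samplers begin with Xun and Price~\cite{xp}. They prove that isotropic diffusion needs $\widetilde\Omega(\sqrt n)$ calls on a random codebook of unknown exponential size, and they raise the possibility that product laws need only polylogarithmically many. Chen et al.~\cite{settling} and Wang and Zhang~\cite{wz} give matching upper bounds for general data. Kou and Wang~\cite{kw} prove lower bounds on parallel rounds, and Chen and Wang~\cite{cw} separate masked from Gaussian diffusion by about $n$ against $\sqrt n$ calls. We know of no earlier superpolynomial separation in the number of calls between two Gaussian forward processes. Table~\ref{tab:position} compares the bounds.

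\begin{table}[t]
\centering
\caption{Denoiser calls at small inverse-polynomial error. Lower bounds hold for all samplers.}
\label{tab:position}
\begin{tabular}{llll}
\toprule
Result & Data & Forward process & Calls\\
\midrule
\cite{xp} & random codebooks & isotropic & $\widetilde\Omega(\sqrt n)$\\
\cite{settling} & bounded second moment & isotropic & $\widetilde O(\sqrt n)$\\
Theorem~\ref{thm:upper} & independent sources & equal SNR & $O(\log^7n)$\\
Theorem~\ref{thm:lower} & independent sources & any with $m$ imbalanced pairs & $\widetilde\Omega(\sqrt m)$\\
Theorem~\ref{thm:expander} & heat-filtered sources on an expander & isotropic or shared-rate & $\widetilde\Omega(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

Several ideas in our proofs come from elsewhere. Hiding a critical noise level behind an uninformative denoiser is the strategy of~\cite{xp}, and revealing one block per round follows~\cite{agr,kw}. The codebooks of~\cite{xp} are not available to us, because our data must have independent sources. We use discrete Gaussians, whose smoothing is a standard tool for lattices~\cite{mr,debris} and for hard learning problems~\cite{clwe}. Our main technical step is a sharp threshold for this smoothing in total variation (Lemma~\ref{lem:threshold}). It adapts the entropy method of Salez~\cite{salez} for cutoff. That method uses a spectral gap, which is only polylogarithmic in the instances of Theorem~\ref{thm:lower}, and we replace the gap by a condition on short Fourier modes. Our sampler builds on polynomial approximation of the probability flow~\cite{gcs,settling,wz}.

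\subsection{Preliminaries}

\noindent\textbf{Graph signals.}
Let $\bm L=\bm V\diag(\lambda_k)\bm V^\top$ be the Laplacian of an undirected graph on $n\ge2$ nodes, with orthonormal eigenvectors $\bm v_k$. Fix a power spectrum $p_k>0$ and put $\bm P=\bm V\diag(p_k)\bm V^\top$. The letters $c$ and $C$ denote positive absolute constants, and $\bm A_{SS}$ is a principal submatrix.

\begin{definition}[Independent sources]
For an orthogonal matrix $\bm O$, the class $\cF(\bm O)$ consists of the laws of
\[
\bm x_0=\bm P^{1/2}\bm O\bm\xi ,
\]
where $\xi_1,\dots,\xi_n$ are independent with mean zero and variance one.
\end{definition}

Each of these signals is graph-stationary with covariance $\bm P$. The case $\bm O=\bm I$ is a graph filter applied to independent values on the nodes.

\smallskip
\noindent\textbf{Forward processes.}
On a horizon $[t_0,T]$, let $\bm x_t=\bm H_t\bm x_0+\bm\Sigma_t^{1/2}\bm z$ with $\bm z\sim\cN(\bm0,\bm I)$. The matrices $\bm H_t$ and $\bm\Sigma_t$ have eigenvectors $\bm v_k$ and positive eigenvalues $a_{t,k}$ and $\nu_{t,k}$. We always assume that
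\[
\snr_{t,k}=a_{t,k}^2p_k/\nu_{t,k}
\]
is nonincreasing in $t$. Three cases matter most~\cite{mass}.
\begin{itemize}
\item \emph{Isotropic noise:} $\snr_{t,k}/p_k$ does not depend on $k$.
\item \emph{Shared-rate GAD}, with shift $\gamma>0$, noise scale $\sigma$ and integrated rate $\bar c_t>0$:
\begin{equation}\label{eq:shared}
\snr_{t,k}=\frac{(\lambda_k+\gamma)\,p_k}{\sigma^2\,(e^{2(\lambda_k+\gamma)\bar c_t}-1)} .
\end{equation}
\item \emph{MASS:} $\snr_{t,k}=r_t$ for all $k$, where $r_t$ decreases continuously from $r_{\max}$ to $r_{\min}$.
\end{itemize}
The normalized error of the best linear denoiser at frequency $k$ is $d_{t,k}=1/(1+\snr_{t,k})$. Write
\[
\bm\Gamma_t=\bm V\diag(\snr_{t,k})\bm V^\top,\qquad \bm D_t=(\bm I+\bm\Gamma_t)^{-1},\qquad \bm w=\bm O\bm\xi .
\]
Observing $\bm x_t$ is equivalent to observing
\begin{equation}\label{eq:channel}
\bm y_t=\bm\Sigma_t^{-1/2}\bm x_t=\bm\Gamma_t^{1/2}\bm w+\bm z .
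\end{equation}
Rescaling and adding independent noise converts such an observation into any other one whose SNRs are all no larger. This conversion does not depend on the source laws.

\smallskip
\noindent\textbf{Denoisers and samplers.}
The score of $\bm y_t$ is $\bm s_t(\bm y)=-\E[\bm z\mid\bm y_t=\bm y]$. By \eqref{eq:channel}, it carries the same information as the posterior mean of $\bm x_0$. For $\varepsilon\in(0,1]$, a denoiser $\widehat{\bm s}$ is \emph{$\varepsilon$-accurate} if
\[
\E\|\widehat{\bm s}_t(\bm y_t)-\bm s_t(\bm y_t)\|^2\le\varepsilon^2\qquad\text{for all }t\in[t_0,T].
\]
The left side is the excess noise-prediction loss, as in~\cite{xp,settling}. A \emph{sampler} is a randomized algorithm that knows the graph, the spectrum and the forward process, and that calls $\widehat{\bm s}$ at adaptively chosen pairs $(t,\bm y)$. A bound on its calls must hold on every run. It \emph{succeeds on $\cF(\bm O)$} if, for every law in the class and every $\varepsilon$-accurate denoiser, its output is within total variation (TV) distance $1/2$ of $\bm x_{t_0}$. In the lower bounds, it may also know $\bm O$ and use unlimited computation.

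\section{Sampling at Equal SNR}\label{sec:upper}

Under MASS, $\bm O^\top\bm y_t=\sqrt{r_t}\,\bm\xi+\bm O^\top\bm z$ has independent coordinates. The probability-flow ODE~\cite{song} thus splits into $n$ scalar equations. A solver that only forms scalar linear combinations of vectors integrates all of them at once, without knowing $\bm O$.

The difficulty is that the denoiser need not split, and that it is reliable only at points distributed almost exactly like $\bm y_t$. Algorithm~\ref{alg:sampler} therefore never calls it at a rough guess. It lengthens an accurate polynomial trajectory in small increments and adds a little noise to each answer. We write $\widehat{\bm s}_{[r]}$ for the denoiser at SNR $r$. The constants $c_0$ and $C_1$ are small and large enough, respectively.

\begin{algorithm}[t]
\caption{Sampling with MASS by gradual extrapolation}\label{alg:sampler}
\begin{algorithmic}[1]
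\Require Tolerance $\delta$, $\cL=2+\log(r_{\max}/r_{\min})$, $K=\lceil2\log(n\cL/\delta)+C_1\rceil$.
\State Let $h\le c_0/K^2$ be the largest number such that $r_{\min}/r_{\max}$ is an integer power of $1-h$.
\State Set $h_j=h(1+K^{-2})^{j-2K^3}$ and $r\gets r_{\min}$. Draw $\bm y\sim\cN(\bm0,\bm I)$.
\While{$r<r_{\max}$} \Comment{one stage}
\State $\bm X(s)\gets\bm y$ for all $s$.
\For{$j=0,\dots,2K^3$}
\State At each of the $K$ Chebyshev nodes $s$ of $[0,h_j]$, compute $\frac1{2\sqrt{1-s}}\,\widehat{\bm s}_{[r/(1-s)]}\bigl(\bm X(s)/\sqrt{1-s}\bigr)$.
\State Add independent $\cN(\bm0,e^{-4K}\bm I)$ noise to each value.
\State Interpolate the values by a polynomial $\bm g$ of degree below $K$, and set $\bm X(s)\gets\bm y+\int_0^s\bm g$.
\EndFor
\State $\bm y\gets\bm X(h)/\sqrt{1-h}$ and $r\gets r/(1-h)$.
\EndWhile
\State \Return $\bm\Sigma_{t_0}^{1/2}\bm y$.
\end{algorithmic}
\end{algorithm}

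\begin{theorem}[Cost of MASS]\label{thm:upper}
Let $\delta\in(0,1/2]$, let the forward process be MASS with $r_{\min}\le\delta^2/n$, and let $\varepsilon\le c\,(\delta/(n\cL))^6$. Then Algorithm~\ref{alg:sampler} makes at most
\[
C\cL\log^6(n\cL/\delta)
\]
calls. For every $\bm O$, every law in $\cF(\bm O)$ and every $\varepsilon$-accurate denoiser, its output is within TV distance $\delta$ of $\bm x_{t_0}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The sources may be discrete or heavy-tailed, and the bound does not involve the Laplacian or the power spectrum. No bound on the Jacobian of the denoiser is assumed.

\section{Sampling Under Spectral Imbalance}\label{sec:imbalance}

We now keep the signal class and let the SNRs differ. Throughout this section,
\[
\ell=8\log(n/\varepsilon),\qquad \rho=(2400\,\ell)^2 .
\]
We have not optimized the constants. Proofs are in Appendix~\ref{app:lower}.

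\subsection{A Lower Bound on Every Graph}\label{sec:lower}

\begin{definition}[Imbalanced pairs]
A forward process has \emph{$m$ imbalanced pairs} if there are a time $t_*$ and $2m$ distinct indices $k_1,\dots,k_m,l_1,\dots,l_m$ such that
\[
\min_i d_{t_*,k_i}\ge\rho\,\max_i d_{t_*,l_i}.
\]
\end{definition}

\begin{theorem}[Cost of imbalance]\label{thm:lower}
Fix any graph, any power spectrum and any forward process with $m$ imbalanced pairs. Then there is an orthogonal $\bm O$ such that every sampler that succeeds on $\cF(\bm O)$ needs at least $\lfloor c\sqrt m/\ell^{3/2}\rfloor$ calls.
\end{theorem}

The hypothesis concerns a single diffusion time, although the sampler may call the denoiser at all times. It is also a condition on the errors $d_{t,k}$ that MASS was designed to equalize. The next corollary applies it to the spectrum of the GAD prior. On a planar grid, this is the discrete form of the $1/f^2$ spectrum of images.

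\begin{corollary}[Separation on grids]\label{cor:grid}
Fix an integer $q\ge1$ and constants $A\ge1$, $A'\ge7$, and let $n\to\infty$. On the $q$-dimensional grid with equal sides, let $p_k=\sigma^2/(\lambda_k+\gamma)$ with $0<\gamma\le(\log n)^{-3}$, and let $\varepsilon=n^{-A'}$. Consider isotropic noise or shared-rate GAD with $1\le\snr_{t_0,k}\le n^A$ for all $k$.
\begin{enumerate}
\item[(i)] With this process, for some $\bm O$, every sampler that succeeds on $\cF(\bm O)$ needs $\Omega(\sqrt n/\log^{(q+3)/2}n)$ calls.
\item[(ii)] With a MASS denoiser, for every $\bm O$, the same target law is sampled to TV distance $0.01$ with $O(\log^7n)$ calls.
\end{enumerate}
\end{corollary}

On a long enough horizon, isotropic diffusion samples any law of bounded second moment with $\widetilde O(\sqrt n)$ calls~\cite[Theorem~1.1]{settling}. For isotropic noise the exponent in (i) is therefore optimal, and independence of the sources saves at most logarithmic factors.

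Theorem~\ref{thm:lower} follows from a geometric criterion. To state it, we fix an absolute constant $\alpha\in(0,1/2]$ with the following property. For all large $m$, some orthogonal projection $\bm\Pi$ of $\R^m$ of rank $\lfloor m/2\rfloor$ satisfies
\begin{equation}\label{eq:rip}
\|\bm\Pi\bm u\|^2\ge\tfrac14\|\bm u\|^2\quad\text{whenever $\bm u$ has at most $\alpha m$ nonzero entries.}
\end{equation}
This is the restricted isometry property of a random projection~\cite[Theorem~5.2]{baraniuk}.

\begin{definition}[Hard frame]
A matrix $\bm E\in\R^{n\times m}$ with orthonormal columns is \emph{hard at $t_*$} if, for some positive diagonal $\bm\Theta$, the matrix $\bm G=\bm\Theta\bm E^\top\bm D_{t_*}\bm E\bm\Theta$ has determinant one and satisfies one of the two conditions
\begin{align}
\bm G_{SS}&\succeq600\,\ell\,\bm I&&\text{for all }S\text{ with }1\le|S|\le\alpha m,\label{eq:U}\\
\det\bm G_{SS}&\ge m^{3|S|}&&\text{for all }S\text{ with }1\le|S|\le\alpha m.\label{eq:X}
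\end{align}
\end{definition}

The matrix $\bm E^\top\bm D_t\bm E$ is the error covariance of the linear estimate of the sources along $\bm E$. Both conditions say that each small group of sources is poorly determined, while the joint uncertainty of all $m$ sources has small volume.

\begin{proposition}[Hard frames force many calls]\label{prop:frame}
If the first $m$ columns of $\bm O$ form a hard frame at some time, then every sampler that succeeds on $\cF(\bm O)$ needs at least $\lfloor c\sqrt m/\ell^{3/2}\rfloor$ calls.
\end{proposition}

In the proof, each of these $m$ sources lies on a finely spaced arithmetic progression, up to a negligible correction. When the noise is large, it fills the gaps of the product lattice, and the denoiser may answer as if the data were Gaussian. When the noise is small, a sampler that does not know the offset of the lattice calls the denoiser where the data almost never lie, and it may receive the same answer. We show that the two regimes are separated by a relative change of $\widetilde O(m^{-1/2})$ in the spacing.

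\subsection{Tuned Time Grids and Parallel Calls}\label{sec:parallel}

The argument above hides the critical time from the sampler. In practice, time grids are tuned to the dataset and calls can be batched. A polynomial gap survives both. A \emph{round} is a batch of calls that are chosen before any of them is answered.

\begin{theorem}[Parallel cost of imbalance]\label{thm:parallel}
Under the hypothesis of Theorem~\ref{thm:lower}, there is an orthogonal $\bm O$ such that every sampler that succeeds on $\cF(\bm O)$ with at most $n/(12\varepsilon^2)$ calls needs at least $\lfloor c\,m^{1/3}/\ell\rfloor$ rounds.
\end{theorem}

The hard laws in this theorem all have the same lattice spacings and differ only through the offsets. Their critical times are therefore the same and may be given to the sampler.

\subsection{Heat-Filtered Sources on Expanders}\label{sec:expander}

So far we have chosen the mixing matrix. On an expander, the heat kernel already has the required geometry. A graph has \emph{edge expansion} $\phi>0$ if every set $S$ of at most $n/2$ nodes is left by $|\partial S|\ge\phi|S|$ edges.

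\begin{theorem}[Expanders]\label{thm:expander}
Let the graph be unweighted, with maximum degree $d_{\max}$ and edge expansion $\phi$. Let $p_k=e^{-\tau\lambda_k}$ with $\tau\ge0$, so that $\cF(\bm I)$ consists of the signals $\bm x_0=e^{-\tau\bm L/2}\bm\xi$. Let the forward process be shared-rate GAD, or isotropic noise with the convention $\bar c_t=0$. Suppose that at some time $t_*$ all SNRs are at least one and
\[
\tau+\bar c_{t_*}\ge60\,(d_{\max}/\phi)\log n .
\]
Then every sampler that succeeds on $\cF(\bm I)$ needs at least $\lfloor c\sqrt n/\ell^{3/2}\rfloor$ calls.
\end{theorem}

For bounded degree and constant expansion, the condition is met with $\tau=O(\log n)$, and the spectrum then has polynomial range. Theorem~\ref{thm:upper} again gives $O(\log^7n)$ calls for MASS. The case $\tau=0$ is also covered when $\sigma$ is small enough. Thus heat diffusion with weak noise can make even independent node values expensive to generate.

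\section{Conclusion}

For stationary signals with independent sources, the forward process decides whether sampling takes polylogarithmically many denoiser calls or can take nearly $\sqrt n$. Equal SNRs give the first behavior. A polylogarithmic imbalance over a constant fraction of the spectrum gives the second in the worst case, for every solver.

The results are asymptotic and have large constants. The lower bounds use denoisers that are accurate only in mean square, and they do not cover samplers with an exact denoiser or with access to training signals. The upper bound uses the exact spectrum and the independence of the sources. We do not determine the cost of imbalances smaller than order $\log^2(n/\varepsilon)$, which include those caused by estimating the spectrum.

\appendices

\section{Proofs for Sampling at Equal SNR}\label{app:upper}

We state lemmas before the proofs that use them and prove them in Appendix~\ref{app:lemmas}.

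\begin{lemma}[One scalar stage]\label{lem:scalar}
Let $\xi$ be any real random variable, let $z\sim\cN(0,1)$ be independent of it, and let $\pi_s$ be the density of $\xi+\sqrt{1-s}\,z$. Run one stage of Algorithm~\ref{alg:sampler} in dimension one from $y\sim\pi_0$, using the exact velocity $\mu_s=\frac12(\log\pi_s)'$. Replace the added noises by fixed numbers of modulus at most $e^{-K}$. Then each point $X(s)$ at which the velocity is evaluated is within TV distance $C\sqrt Ke^{-K}$ of $\pi_s$. The same holds for the final point at $s=h$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
There are $O(\cL K^2)$ stages with at most $3K^4$ calls each. The total is $N\le C\cL K^6$.

Consider a stage that starts from the exact law of $\sqrt r\,\bm w+\bm z$. Let $P_s$ be the law of $\sqrt r\,\bm w+\sqrt{1-s}\,\bm z$. The value computed at node $s$ estimates half the score of $P_s$, with root mean squared error at most $\varepsilon$ under $P_s$.

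Call the stage \emph{ideal} if it uses exact scores and still adds the Gaussian noises. In the basis $\bm O$, an ideal stage consists of $n$ independent scalar stages. Each scalar noise exceeds $e^{-K}$ in modulus with probability at most $e^{-2K}$. Condition on the noises and apply Lemma~\ref{lem:scalar} to each coordinate. Every evaluation point of the ideal stage, and its final point, is then within TV distance $\vartheta=CnKe^{-K}$ of the corresponding $P_s$.

Now couple the actual and ideal stages one call at a time. While their histories agree, the next noisy values are Gaussians with the same covariance $e^{-4K}\bm I$. Their TV distance is at most $\min(1,e^{2K}x)$, where $x$ is the distance between their means. Averaging over the ideal evaluation point bounds the probability of a first disagreement at this call by $\vartheta+\varepsilon e^{2K}$. The hypothesis gives $\varepsilon\le e^{-3K}$, so this is at most $2\vartheta$.

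Each stage is a Markov kernel, so the TV errors of the stages add. The initial error is at most $\delta/2$ by Pinsker's inequality, because $\mathrm{KL}(\bm y_T\,\|\,\cN(\bm0,\bm I))\le nr_{\min}/2$. The total error is at most
\[
\delta/2+3N\vartheta\le\delta/2+Cn\cL K^7e^{-K}\le\delta
\]
when $C_1$ is large enough.
\end{proof}

\section{Proofs for Sampling Under Spectral Imbalance}\label{app:lower}

Put $\beta=e^{-\ell}=(\varepsilon/n)^8$. The claimed bounds are zero unless the frame dimension satisfies $m\ge C\ell$, where $C$ can be made as large as needed by decreasing $c$. We assume this from now on. In particular, $n$ is large and $\ell\ge24$.

Let $\T^m=\R^m/\Z^m$, with its uniform probability measure $\vol$. The \emph{overlap} of a density $f$ on $\T^m$ is $\int\min(f,1)$. It equals one minus the TV distance to uniform, so it cannot decrease under convolution or when passing to a marginal.

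\begin{lemma}[Sharp smoothing threshold]\label{lem:threshold}
Let $\bm C\succ0$ be an $m\times m$ matrix and let $0<R\le m$. Suppose that
\begin{equation}\label{eq:theta}
\sum_{\bm k\in\Z^m:\ 0<\bm k^\top\bm C\bm k\le4R}e^{-2\pi^2\bm k^\top\bm C\bm k}\le\beta .
\end{equation}
Let $f_b$ be the density of $\cN(\bm0,b\bm C)$ modulo $\Z^m$, and let $\cI(b)=\int\nabla f_b^\top\bm C\nabla f_b/f_b$. If $b\ge1$ and the overlap of $f_b$ exceeds $\beta$, then $\cI(b')\le m\beta$ for all $b'\ge b+8\ell^{3/2}\sqrt m/R$.
\end{lemma}

\begin{lemma}[Choice of lattice]\label{lem:lattice}
Let $\bm E$ be hard at $t_*$. There is a positive diagonal $\bm B$ such that, with $\bm C_t=\bm B\bm E^\top\bm D_t\bm E\bm B$:
\begin{enumerate}
\item[(a)] $B_{ii}^2\ge\ell$ for all $i$;
\item[(b)] $\cN(\bm0,2\bm C_{t_*})$ modulo $\Z^m$ has overlap at most $\beta$;
\item[(c)] $\bm C_{t_*}$ satisfies \eqref{eq:theta} with $R=c_1m$, for an absolute constant $c_1\in(0,1]$.
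\end{enumerate}
\end{lemma}

\noindent\textbf{The hard laws.}
Let the first $m$ columns of $\bm O$ be $\bm E$. Fix a scale $b\in[1,2]$ and an offset $\bm\theta\in\T^m$. Sources with $i>m$ are standard Gaussian. For $i\le m$, put $b_i=\sqrt b\,B_{ii}$ and let $\varphi$ be the standard normal density. First draw $\xi_i$ from $(\theta_i+\Z)/b_i$, giving the point $x$ probability $\varphi(x)/(b_iZ_i)$, where $Z_i$ normalizes.

By Poisson summation and $b_i^2\ge\ell$, the sums $b_i^{-1}\sum_xx^j\varphi(x)$ for $j=0,1,2$ differ from $1,0,1$ by at most
\[
\sum_{k\ne0}(1+4\pi^2k^2b_i^2)\,e^{-2\pi^2k^2b_i^2}\le\beta^2 .
\]
Hence $Z=\prod_iZ_i\ge1/2$, and the first two moments of $\xi_i$ are within $\beta/4$ of $0$ and $1$. To make them exact, replace each $\xi_i$ independently, with probability $\beta$, by a Gaussian with a suitable mean in $[-\frac14,\frac14]$ and second moment in $[\frac34,\frac54]$. The resulting signal belongs to $\cF(\bm O)$.

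For a time $t$, let $f$ be the density of $\cN(\bm0,b\bm C_t)$ modulo $\Z^m$, and define
\[
\bm u_t(\bm y)=\sqrt b\,\bm B\bm E^\top\bm D_t\bm\Gamma_t^{1/2}\bm y-\bm\theta\in\T^m,\qquad
\chi=\frac{b\,\nabla f^\top\bm C_t\nabla f}{f},
\]
\[
\cQ=\{\chi\le\beta^{1/4}\},\qquad \cZ=\cQ\cap\{f\le\beta^{1/2}\}.
\]
The sets $\cQ$ and $\cZ$ depend on $(t,b)$ but not on $\bm\theta$. Call $(t,b)$ \emph{resolved} if the overlap of $f$ is at most $\beta$, and \emph{blurred} if $\int\chi\le2m\beta$. Let $\bm s_t^0(\bm y)=-\bm D_t\bm y$ be the score for Gaussian sources, and put
\[
\Delta=8\ell^{3/2}/(c_1\sqrt m).
\]

\begin{lemma}[Properties of the hard laws]\label{lem:laws}
For every $t$, $b$ and $\bm\theta$, the following hold.
\begin{enumerate}
\item[(a)] With $\bm u=\bm u_t(\bm y_t)$ and $\bm e=\bm s_t(\bm y_t)-\bm s^0_t(\bm y_t)$,
\[
\Pr(\bm u\in\cZ)\le3\beta^{1/2},\qquad \E\bigl[\|\bm e\|^2\,1_{\bm u\in\cQ}\bigr]\le3\beta^{1/4},\qquad \E\|\bm e\|^2\le5n .
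\]
\item[(b)] If $(t,b)$ is resolved, then $\vol(\cZ^c)\le3m\beta^{1/4}$. If it is blurred, then $\vol(\cQ^c)\le3m\beta^{1/4}$.
\item[(c)] For fixed $b$, the resolved times form an initial segment of the horizon that contains $t_*$. If $(t,b)$ is not resolved and $b+\Delta\le b'\le2$, then $(t,b')$ is blurred.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:frame}}]
Let the denoiser return $\bm s_t^0(\bm y)$ when $\bm u_t(\bm y)\in\cQ$, and the true score otherwise. By Lemma~\ref{lem:laws}(a), it is $\varepsilon$-accurate for every $(b,\bm\theta)$.

Draw $b$ and $\bm\theta$ independently and uniformly. Consider a sampler with $N\le1/(8\Delta)$ calls. Add noise to its output to obtain a candidate $\widehat{\bm y}$ for $\bm y_{t_*}$. This does not increase its TV error.

In the \emph{reference run}, all calls are answered by $\bm s^0$. This run is independent of $(b,\bm\theta)$. At each of its calls $(t,\bm y)$, the point $\bm u_t(\bm y)$ is therefore uniform given $t$ and $b$. By Lemma~\ref{lem:laws}(c), the scales that are neither resolved nor blurred at $t$ lie in an interval of length $\Delta$. Together with part (b), this gives
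\[
\Pr(\bm u_t(\bm y)\notin\cQ)\le\Delta+3m\beta^{1/4}\le\Delta+3/n\le2\Delta .
\]
With shared internal randomness, the actual run thus equals the reference run with probability at least $3/4$.

The pair $(t_*,b)$ is always resolved. So the reference output satisfies $\bm u_{t_*}(\widehat{\bm y})\in\cZ$ with probability at least $1-3/n$, and the actual output does so with probability at least $3/4-3/n$. For a true sample the probability is at most $3\beta^{1/2}$. For some $(b,\bm\theta)$, the TV error therefore exceeds $1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $\bar d=\min_id_{t_*,k_i}$, take $\bm\Pi$ from \eqref{eq:rip}, and diagonalize
\[
\bm M=\bar d\,\bigl(\bm\Pi+\rho^{-1}(\bm I-\bm\Pi)\bigr)=\bm U\diag(\eta_i)\bm U^\top .
\]
Each $\eta_i$ lies between $d_{t_*,l_i}$ and $d_{t_*,k_i}$. Hence the plane spanned by $\bm v_{k_i}$ and $\bm v_{l_i}$ contains a unit vector $\bm q_i$ with $\bm q_i^\top\bm D_{t_*}\bm q_i=\eta_i$. These planes are mutually orthogonal and invariant under $\bm D_{t_*}$. So $\bm E=[\bm q_1,\dots,\bm q_m]\bm U^\top$ has orthonormal columns and $\bm E^\top\bm D_{t_*}\bm E=\bm M$.

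Since $(\det\bm M)^{1/m}\le\bar d\rho^{-1/2}$, the matrix $\bm G=\bm M/(\det\bm M)^{1/m}$ satisfies $\bm G\succeq\sqrt\rho\,\bm\Pi$. Now \eqref{eq:rip} and $\sqrt\rho/4=600\ell$ give \eqref{eq:U}. Complete $\bm E$ to an orthogonal matrix and apply Proposition~\ref{prop:frame}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:grid}}]
With side length $n_0=n^{1/q}$, the eigenvalues are $\sum_{a=1}^q(2-2\cos(\pi j_a/n_0))$ for $0\le j_a<n_0$. Those with $j_1\ge n_0/3$ are at least one, and there are at least $n/2$ of them. Those with all $j_a\le n_0/(2\pi\sqrt{\rho q})$ are at most $1/(4\rho)$, and there are at least $n(2\pi\sqrt{\rho q})^{-q}$ of them.

Take $k$ in the first group and $l$ in the second. For large $n$ we have $\gamma\le1/(4\rho)$, so $p_l/p_k\ge2\rho$. In both processes, $\snr_{t,k}/p_k$ is nonincreasing in $\lambda_k$. Since all SNRs at $t_0$ are at least one,
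\[
\frac{d_{t_0,k}}{d_{t_0,l}}\ge\frac{\snr_{t_0,l}}{2\snr_{t_0,k}}\ge\frac{p_l}{2p_k}\ge\rho .
\]
There are thus $\Omega(n/\ell^q)$ imbalanced pairs, and Theorem~\ref{thm:lower} gives (i). For (ii), apply Theorem~\ref{thm:upper} with $r_{\max}=n^A$, $r_{\min}=n^{-2}$ and $\delta=0.01$. Then rescale and add noise to lower each SNR to $\snr_{t_0,k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:parallel}}]
Let $J=\lfloor c\,m^{1/3}/\ell\rfloor\ge1$. Form $J$ disjoint groups of $m'=\lfloor m/J\rfloor$ pairs, and build a hard frame in each group as in the proof of Theorem~\ref{thm:lower}. We call these the blocks. For small $c$ we have $m'\ge C\ell$, and the width $\Delta$ computed with $m'$ is at most $1/J$.

\emph{Ordering the blocks.}
Put $b^{(j)}=1+j/J$. For $j=1,2,\dots$, give the label $j$ and the scale $b^{(j)}$ to an unlabeled block whose set of resolved times at scale $b^{(j)}$ is largest. These sets are initial segments, so they are ordered by inclusion. Let $j(t)$ be the first block that is not resolved at time $t$ at its own scale, or $J+1$ if there is none. By construction, no later block is resolved at time $t$ and scale $b^{(j(t))}$. By Lemma~\ref{lem:laws}(c), every block after $j(t)$ is blurred at its own scale.

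\emph{The denoiser.}
Use the hard law with offset $\bm\theta_j$ in block $j$, and standard Gaussian sources elsewhere. The blocks occupy disjoint sets of graph frequencies, so they are observed independently. Thus $\bm s_t-\bm s_t^0=\sum_j\bm e_j$ with mutually orthogonal terms, and the pairs $(\bm u_j,\bm e_j)$ are independent and obey Lemma~\ref{lem:laws}(a). The denoiser returns $\bm s_t^0$ if $\bm u_j\in\cZ_j$ for some $j<j(t)$. Otherwise it returns
\[
\bm s_t^0+\sum_j\bm e_j\,1_{\bm u_j\notin\cQ_j}.
\]
Since $\cZ_j\subseteq\cQ_j$, its mean squared error is at most $3J\beta^{1/4}+15J^2n\beta^{1/2}\le\varepsilon^2$.

\emph{One block per round.}
Draw the offsets independently and uniformly, and suppose the sampler uses at most $J-1$ rounds. Define a reference run as follows. In round $i$, a call at time $t$ receives $\bm s_t^0$ if $j(t)>i$. Otherwise it receives the answer of the denoiser with the terms $\bm e_j$, $j>i$, omitted.

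This rule uses only $\bm\theta_1,\dots,\bm\theta_i$. By induction, the calls of round $i$ are independent of $\bm\theta_i,\dots,\bm\theta_J$. A reference answer can differ from the actual one in two ways. Either block $i$ is resolved and $\bm u_i\notin\cZ_i$, or some blurred block $j>i$ has $\bm u_j\notin\cQ_j$. By Lemma~\ref{lem:laws}(b), this has probability at most $3Jm'\beta^{1/4}\le3\varepsilon^2/n$ per call.

The two runs therefore agree with probability at least $3/4$. The reference output is independent of $\bm\theta_J$. The last paragraph of the proof of Proposition~\ref{prop:frame}, applied to block $J$, shows that the sampler fails.
\end{proof}

\begin{lemma}[Minors and cuts]\label{lem:minor}
Let $\bm H$ be symmetric, with eigenvalues in an interval of length $\omega$. Then, for every nonempty index set $S$,
\[
\log\det(e^{\bm H})_{SS}-\tr\bm H_{SS}\ge\frac1{2+\omega}\sum_{i\in S,\,j\notin S}H_{ij}^2 .
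\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:expander}}]
Put $\tau'=\tau+\bar c_{t_*}$ and view the SNR at $t_*$ as a function of $\lambda\in[0,\lambda_{\max}]$. The function $\log((e^x-1)/x)$ has derivative in $[\frac12,1]$ for $x>0$. By \eqref{eq:shared}, the log-SNR decreases with a slope between $\tau'$ and $2\tau'$ in absolute value. The same is true for isotropic noise. The SNR is at least one on the whole interval, so $\eta(\lambda)=-\log(1+\snr)$ has slope between $\tau'/2$ and $2\tau'$.

Let $\bm H=\log\bm D_{t_*}=\eta(\bm L)$. As $\lambda_{\max}\le2d_{\max}$, we may take $\omega=4\tau'd_{\max}$. Let $\bm\Pi_S$ be the coordinate projection onto $S$. Then
\begin{align*}
\sum_{i\in S,\,j\notin S}H_{ij}^2
&=\tfrac12\|\bm H\bm\Pi_S-\bm\Pi_S\bm H\|_F^2
=\tfrac12\sum_{k,l}\bigl(\eta(\lambda_k)-\eta(\lambda_l)\bigr)^2(\bm v_k^\top\bm\Pi_S\bm v_l)^2\\
&\ge\frac{\tau'^2}{8}\|\bm L\bm\Pi_S-\bm\Pi_S\bm L\|_F^2=\frac{\tau'^2}4|\partial S| .
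\end{align*}
Take $\bm E=\bm I$ and $\bm\Theta=\diag(e^{-H_{ii}/2})$, so that $\det\bm G=1$. For $|S|\le n/2$, Lemma~\ref{lem:minor} and $\tau'd_{\max}\ge2$ give
\[
\log\det\bm G_{SS}\ge\frac{\tau'^2\phi|S|}{4(2+4\tau'd_{\max})}\ge\frac{\tau'\phi|S|}{20\,d_{\max}}\ge3|S|\log n .
\]
This is \eqref{eq:X} with $m=n$, and Proposition~\ref{prop:frame} applies.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:scalar}}]
\emph{Analyticity.}
Call $y_0\in\R$ \emph{good} if $\E[e^{z^2/4}\mid\xi+z=y_0]\le e^K$. By Markov's inequality, the other points have $\pi_0$-measure at most $\sqrt2e^{-K}$. For complex $s$ and $\zeta$ near zero,
\[
\sqrt{1-s}\;\frac{\pi_s(y_0+\zeta)}{\pi_0(y_0)}=\E[e^\psi\mid\xi+z=y_0],\qquad
\psi=-\frac{sz^2+2z\zeta+\zeta^2}{2(1-s)} .
\]
Let $a=1/25$. If $|s|\le a/K$ and $|\zeta|\le a/\sqrt K$, then $|\psi|\le2a(1+z^2/K)$. At a good point, Jensen's inequality bounds the conditional mean of $e^{|\psi|}$ by $e^{10a}<3/2$. The displayed ratio is thus within $1/2$ of one, and its logarithm is holomorphic and bounded.

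Put $\varrho=a/(8\sqrt K)$. Cauchy's estimates give $|\mu_s|\le C\sqrt K$ and $|\mu_s'|\le CK$ within distance $4\varrho$ of $y_0$. The flow $\partial_s\Phi_s=\mu_s(\Phi_s)$ with $\Phi_0(y)=y$ is therefore holomorphic for $|y-y_0|\le\varrho$ and $|s|\le c/K$, and it stays within $2\varrho$ of $y_0$. On $[0,h]$, the velocity $\partial_s\Phi_s(y)$ differs from its Taylor polynomial of degree $K-1$ by at most $C\sqrt Ke^{-K}$.

\emph{Accuracy.}
We claim that, for all complex $y$ with $|y-y_0|\le\varrho$, the path used in iteration $j$ satisfies
\begin{equation}\label{eq:path}
|X(s)-\Phi_s(y)|\le e^{-K}\qquad\text{on }[0,h_j],
\end{equation}
and that the final path satisfies the same bound on $[0,h]$. For $j=0$ this follows from $h_0\le he^{-K}$.

Suppose it holds for $j$. The interpolated values then differ from the Taylor polynomial by at most $CKe^{-K}$. The Lebesgue constant of $K$ Chebyshev nodes is at most $K$. Also, the maximum modulus of a polynomial of degree below $K$ grows by a factor of at most $\cosh2<4$ when its interval is lengthened by the factor $1+K^{-2}$~\cite{rivlin}. Hence $|g-\partial_s\Phi_s|\le CK^2e^{-K}$ on $[0,\min(h_{j+1},h)]$. Integrating over a length of at most $c_0/K^2$ proves the claim. It also shows that all evaluations stay in the domain of holomorphy.

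\emph{Total variation.}
Fix an evaluation point or the final point. Write it as $F(y)$, and write $\Phi=\Phi_s$. The map $F$ is holomorphic on the discs above. By \eqref{eq:path} and Cauchy's estimate, $|F'-\Phi'|\le C\sqrt Ke^{-K}$ within $\varrho/2$ of a good point. At real points there, $\Phi'\ge e^{-CKh}\ge1/2$.

The map $F$ is injective on the good points. Indeed, $F'>0$ between two good points at distance at most $\varrho/2$. For good points farther apart, the order-preserving map $\Phi$ separates the images by at least $\varrho/4>2e^{-K}$.

The continuity equation gives $\pi_s(\Phi(y))\Phi'(y)=\pi_0(y)$. Since $|(\log\pi_s)'|\le C\sqrt K$ near good points, we obtain at every good $y$
\[
\pi_s(F(y))\,F'(y)\ge(1-C\sqrt Ke^{-K})\,\pi_0(y).
\]
By a change of variables, $\pi_s$ dominates $1-C\sqrt Ke^{-K}$ times the image under $F$ of $\pi_0$ restricted to the good points. This proves the lemma.
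\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:threshold}}]
Write $\Ent(b)=\int f_b\log f_b$. The heat equation gives $\Ent'=-\cI/2$. The function $\cI$ is nonincreasing, because Fisher information is convex and invariant under translation. Put $W=4\sqrt{m\ell}$.

\emph{Step 1: the log-density concentrates.}
Let $\bm z\sim\cN(\bm0,\bm I_m)$, let $\bm u=\sqrt b\,\bm C^{1/2}\bm z$ modulo $\Z^m$, and let $F(\bm z)=\log f_b(\bm u)$. Then $\E F=\Ent(b)$ and $\nabla F=-\E[\bm z\mid\bm u]$. The Maurey--Pisier inequality~\cite[Theorem~2.2]{pisier} implies
\[
\E e^{\lambda(F-\E F)}\le\E e^{\pi^2\lambda^2\|\nabla F\|^2/8}.
\]
By conditional Jensen, the right side is at most $(1-\pi^2\lambda^2/4)^{-m/2}\le e^{2m\lambda^2}$ for $|\lambda|\le1/3$. Taking $|\lambda|=\sqrt{\ell/m}$ gives
\begin{equation}\label{eq:conc}
\Pr\bigl(\pm(F-\E F)\ge W+x\bigr)\le\beta^2e^{-x\sqrt{\ell/m}},\qquad x\ge0 .
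\end{equation}
The overlap equals $\E\min(1,e^{-F})$. If $\Ent(b)>2W$, it would be at most $\beta^2+e^{-W}\le\beta$. So the entropy is at most $2W$ at the given $b$ and at all larger scales. In Steps 2 and 3, $f$ is the density at any of these scales.

\emph{Step 2: entropy is controlled by a bounded divergence.}
For $x\ge0$,
\[
x\log x-x+1\le9W\,\frac{(x-1)^2}{x+1}+x(\log x-3W)_+ .
\]
For $x\le3$, use that the left side is at most $(x-1)^2$. For $x\ge3$, use $(x-1)^2/(x+1)\ge x/3$. By \eqref{eq:conc}, $\E(F-3W)_+\le\beta^2\sqrt m\le\beta$. Therefore
\begin{equation}\label{eq:ent}
\Ent\le9W\int\frac{(f-1)^2}{f+1}+\beta .
\end{equation}

\emph{Step 3: a substitute for the spectral gap.}
For real $g$ and $f\ge0$,
\begin{equation}\label{eq:pointwise}
\frac{(f-1)^2}{f+1}\le(f-1)(g^2-1)+2(\sqrt f-g)^2 .
\end{equation}
Indeed, the right side equals $(f+1)(g^2+1)-4\sqrt f\,g$, whose minimum over $g$ is the left side.

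Let $g$ be the Fourier projection of $\sqrt f$ onto the modes with $\bm k^\top\bm C\bm k\le R$. It is real, and Parseval's identity gives
\[
\int(\sqrt f-g)^2\le\frac{\cI}{16\pi^2R}.
\]
The Fourier coefficients of $g^2$ have modulus at most $\int g^2\le1$ and vanish unless $\bm k^\top\bm C\bm k\le4R$. Those of $f$ are at most $e^{-2\pi^2\bm k^\top\bm C\bm k}$, since the scale is at least one. By \eqref{eq:theta}, $\int(f-1)(g^2-1)\le\beta$. Integrating \eqref{eq:pointwise} and substituting into \eqref{eq:ent} yields
\[
\Ent\le10W\beta+\frac W{2R}\,\cI .
\]

\emph{Step 4: decay.}
The last inequality reads $\Ent'\le-(R/W)(\Ent-10W\beta)$. With $h=\ell W/R$, it gives $\Ent(b+h)\le12W\beta$. Since $\cI$ is nonincreasing,
\[
\cI(b+2h)\le\frac{2\Ent(b+h)}h\le\frac{24R\beta}\ell\le m\beta .
\]
Finally, $2h=8\ell^{3/2}\sqrt m/R$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lattice}}]
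Let $\kappa$ be the minimum of $(\det\bm G_{SS})^{1/|S|}$ over $|S|>\alpha m$, attained at $S_*$. The full index set shows that $\kappa\le1$. For a diagonal $\bm\Upsilon$ with entries in $[1,2]$, set
\[
\bm B=(600\kappa)^{-1/2}\bm\Upsilon\bm\Theta,\qquad\text{so that}\qquad \bm C:=\bm C_{t_*}=\frac{\bm\Upsilon\bm G\bm\Upsilon}{600\kappa}.
\]

(a) Since $\bm D_{t_*}\preceq\bm I$, we have $B_{ii}^2\ge C_{ii}\ge G_{ii}/600$. This is at least $\ell$ under either \eqref{eq:U} or \eqref{eq:X}.

(b) Put $j=|S_*|$. The overlap is at most that of the marginal on $S_*$, which is at most the integral of the square root of that marginal. The square root is subadditive, so we may unwrap the torus and integrate the square root of a Gaussian density over $\R^j$. This gives
\[
(8\pi)^{j/4}\det(2\bm C_{S_*S_*})^{1/4}\le(64\pi/600)^{j/4}\le e^{-\alpha m/4}\le\beta .
\]

(c) We average as in the Minkowski--Hlawka argument. Draw the entries of $\bm\Upsilon$ independently and uniformly from $[1,2]$. Summed over $k\in\Z\setminus\{0\}$, the densities of $\Upsilon_{ii}k$ at a point $x$ total $\sum_{|x|/2\le k\le|x|}1/k\le2$.

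Fix $S$ with $|S|=j$. The expected number of integer vectors with support $S$ and $\bm k^\top\bm C\bm k\le4R$ is then at most $2^j$ times the volume of $\{\bm x\in\R^S:\bm x^\top\bm G_{SS}\bm x\le2400\kappa R\}$. For an absolute constant $C_2$, this is at most
\[
(C_2\kappa R/j)^{j/2}(\det\bm G_{SS})^{-1/2}.
\]
Let $R=c_1m$ and sum over the sets of size $j$. If $j>\alpha m$, the definition of $\kappa$ bounds the sum by $(e/\alpha)^j(C_2c_1/\alpha)^{j/2}$. If $j\le\alpha m$ and \eqref{eq:X} holds, the sum is at most $m^j(C_2c_1m)^{j/2}m^{-3j/2}$. Both bounds are at most $4^{-j}$ for small $c_1$, and $\sum_{j\ge1}4^{-j}<1$.

Under \eqref{eq:X}, some choice of $\bm\Upsilon$ thus makes the sum \eqref{eq:theta} empty. Under \eqref{eq:U}, some choice leaves in it only vectors with at most $\alpha m$ nonzero entries. These satisfy $\bm k^\top\bm C\bm k\ge\ell\|\bm k\|^2$, so the sum is at most
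\[
\Bigl(\sum_{k\in\Z}e^{-2\pi^2\ell k^2}\Bigr)^m-1\le\beta .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:laws}}]
(a) Consider any law of $\bm w$ with $\E\|\bm w\|^2\le2n$. Its score satisfies $\E\|\bm s_t\|^2\le n$. Since $\|\bm D_t\bm\Gamma_t^{1/2}\|\le1/2$, we also have $\E\|\bm s_t^0\|^2\le3n/2$. So $\E\|\bm s_t-\bm s_t^0\|^2\le5n$ for every such law. This proves the third bound.

Let $\pi$ be the density of $\bm y_t$ given that no source was replaced, and let $\pi^0$ be its density for Gaussian sources. For Gaussian sources, the posterior of $\sqrt b\,\bm B\bm E^\top\bm w-\bm\theta$ given $\bm y_t=\bm y$ is Gaussian, with covariance $b\bm C_t$ and with mean $\bm u_t(\bm y)$ modulo $\Z^m$. Summing its density over $\Z^m$ gives
\[
\pi(\bm y)=Z^{-1}\pi^0(\bm y)\,f(\bm u_t(\bm y)).
\]
Differentiating and using $\bm D_t\bm\Gamma_t\bm D_t\preceq\bm D_t$, we get
\[
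\pi(\bm y)\,\|\nabla\log\pi(\bm y)-\bm s_t^0(\bm y)\|^2\le Z^{-1}\pi^0(\bm y)\,\chi(\bm u_t(\bm y)).
\]
For $\pi$ and its own score, the first two quantities in (a) are therefore at most $2\beta^{1/2}$ and $2\beta^{1/4}$.

The true density is a mixture of $\pi$ and a component of weight at most $m\beta$, under which $\E\|\bm w\|^2\le2n$. The expression $\|\nabla p-p\,\bm s_t^0\|^2/p$ is pointwise convex in the density $p$. So the second component adds at most $m\beta\le\beta^{1/2}$ and $5nm\beta\le\beta^{1/4}$ to the two bounds.

(b) The blurred case is Markov's inequality. In the resolved case, $\vol\{f>\beta^{1/2}\}\le\beta^{1/2}$ and $\int_{f\le1}f\le\beta$. In the notation of Step~1 above, $\chi=f\,\|\E[\bm z\mid\bm u]\|^2$. The Cauchy--Schwarz inequality gives
\[
\int_{f\le1}\chi\le(\beta\,\E\|\bm z\|^4)^{1/2}\le(m+1)\beta^{1/2}.
\]
Hence $\vol(\cZ^c)\le\beta^{1/2}+(m+1)\beta^{1/4}\le3m\beta^{1/4}$.

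(c) The SNRs are nonincreasing, so $\bm C_t$ is nondecreasing in the semidefinite order. The overlap is thus nondecreasing in $t$ and in $b$. With Lemma~\ref{lem:lattice}(b), this proves the first assertion. If $(t,b)$ is not resolved, then $t>t_*$. The sum \eqref{eq:theta} for $\bm C_t$ is then no larger than that for $\bm C_{t_*}$, and Lemma~\ref{lem:threshold} applies with $R=c_1m$. At scale $b'$ it gives $\int\chi=b'\cI(b')\le2m\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minor}}]
Let $\Psi(u)=\log\det(e^{u\bm H})_{SS}$, and let $\bm\Pi_u$ be the orthogonal projection onto $e^{u\bm H/2}\R^S$. Differentiation gives
\[
\Psi'=\tr(\bm\Pi_u\bm H),\qquad
2\bm\Pi_u'=(\bm I-\bm\Pi_u)\bm H\bm\Pi_u+\bm\Pi_u\bm H(\bm I-\bm\Pi_u).
\]
With respect to the range and kernel of $\bm\Pi_u$, write $\bm H$ in blocks, with diagonal blocks $\bm H_1,\bm H_2$ and lower off-diagonal block $\bm Y$. Then
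\[
\Psi''=\tr\bigl(\bm\Pi_u\bm H(\bm I-\bm\Pi_u)\bm H\bigr)=\|\bm Y\|_F^2,\qquad
\Psi'''=\tr(\bm Y^\top\bm H_2\bm Y)-\tr(\bm Y\bm H_1\bm Y^\top)\ge-\omega\Psi'' .
\]
We integrate this inequality as in~\cite{bach}. It gives $\Psi''(u)\ge e^{-\omega u}\Psi''(0)$. Since $\Psi(0)=0$, for $\omega>0$ we get
\[
\Psi(1)-\Psi'(0)=\int_0^1(1-u)\Psi''(u)\,du\ge\frac{e^{-\omega}-1+\omega}{\omega^2}\,\Psi''(0)\ge\frac{\Psi''(0)}{2+\omega}.
\]
The last step uses $e^{-\omega}\ge(2-\omega)/(2+\omega)$. Finally, $\Psi'(0)=\tr\bm H_{SS}$ and $\Psi''(0)=\sum_{i\in S,j\notin S}H_{ij}^2$. If $\omega=0$, both sides of the lemma vanish.
\end{proof}

\end{document}
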